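# Optimal Strong Approximation Theorems for Weak Limits of Trajectories of Inverse-Strongly-Monotone Mappings

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how closely an iterative method can approach, in norm, the weak limit $u_\infty$ of the trajectory associated with a solvable variational inequality for an inverse-strongly-monotone mapping in a separable infinite-dimensional Hilbert space. A method is any measurable procedure that sees the mapping through evaluations. Let $d$ be the distance from the initial point to the solution set. We show that the midpoint of the trajectory and the sequence of Iiduka and Takahashi is asymptotically within $d/2$ of $u_\infty$, and that no method guarantees a smaller constant. If $k$ guesses are allowed at each step, the best constant is $1/(2\sqrt k)$. We also find the exact worst-case success probability of randomized methods. As applications, we prove that every method almost surely fails to converge strongly to $u_\infty$ for some smooth convex functional, and that no method which always converges strongly has a smaller worst-case error than the sequence of Iiduka and Takahashi.

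Keywords: Inverse-strongly-monotone mapping, variational inequality, trajectory, weak limit, strong convergence, lower bound

2020 Mathematics Subject Classification: Primary 47H05, 47J25, 47J35; Secondary 90C60

## 1. Introduction

Throughout, $H$ is a separable infinite-dimensional real Hilbert space and $C\subset H$ is closed and convex. We consider a mapping $A:C\to H$ that is *$\alpha$-inverse-strongly-monotone* for some $\alpha>0$, that is,
$$\langle y-z,Ay-Az\rangle\ge\alpha\|Ay-Az\|^2\qquad(y,z\in C).$$
We assume that the solution set
$$F=VI(C,A)=\{z\in C:\langle v-z,Az\rangle\ge0\text{ for all }v\in C\}$$
is nonempty. Given $x\in C$, put $z_0=P_Fx$ and $d=\|x-z_0\|$, where $P_F$ is the metric projection. Iiduka and Takahashi [13] proved that, for suitable parameters, the sequence
$$x_1=x,\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)P_C(x_n-\lambda_nAx_n)\tag{1}$$
converges strongly to $z_0$. The *trajectory*
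$$-u'(t)-Au(t)\in N_Cu(t),\qquad u(0)=x,\tag{2}$$
where $N_C$ is the normal cone, converges weakly to a point $u_\infty\in F$, which may differ from $z_0$. The note that closes [13] leaves open how $\{u(t)\}$ and $\{x_n\}$ are related. We take up the following form of that question: can (1) be improved so that it converges strongly to $u_\infty$, and if not, how near to $u_\infty$ can it be brought?

In this paper, we first show that
$$\lim_{n\to\infty}\Big\|\frac{u(n)+x_n}{2}-u_\infty\Big\|=\frac12\lim_{n\to\infty}\|u(n)-x_n\|\le\frac d2 .\tag{3}$$
Then we prove that no method based on evaluations of $A$, in the sense of Section 2, can replace $1/2$ by a smaller constant. More generally, let a randomized method return $k$ points at each step, and ask that the nearest of them be asymptotically within $rd$ of $u_\infty$. The best success probability that can be guaranteed is exactly
$$\min\Big\{1,\ \frac{k}{\lceil 1/(4r^2)\rceil}\Big\}.$$
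The lower bounds hold already when $C=H$ and $A$ is the gradient of a convex functional. As applications, we show that no method always converges strongly to $u_\infty$, and that no method which always converges strongly can improve the constant in $\|z_0-u_\infty\|\le d$.

Failure of strong convergence is known for many particular processes: Mann's iteration [8], subgradient trajectories [1], the proximal point algorithm [9], alternating projections [12], and recently Cesàro means [5] and FISTA [21]. Such examples do not exclude that another sequence converges strongly to the same limit. Indeed, (1) does so whenever the solution is unique. The general weak-to-strong principle of [4], like (1), leads to the projection $z_0$. Neumann [17] showed that finding some fixed point of a nonexpansive self-mapping of the Hilbert ball is computationally equivalent to taking one limit. Our results show that one strong limit does not suffice for the solution selected by (2). To our knowledge, no lower bound valid for all methods was known for this point.

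## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. Replacing $A$ by $\alpha A$ only changes the time scale in (2), so we take $\alpha=1$. Fix $x\in H$. A *problem* is a pair $(C,A)$ as above with $x\in C$, $\alpha=1$ and $F\ne\emptyset$. For $0\le\lambda\le2$, the mapping $I-\lambda A$ is nonexpansive.

Let $\mathcal F$ be the class of convex functionals $f:H\to\mathbf R$ that have a minimizer and a 1-Lipschitz gradient. By [3], $(H,\nabla f)$ is a problem for each $f\in\mathcal F$. We write $u_\infty(f)$ for the weak limit of its trajectory.

The following is [13, Theorem 3.2] with $S=I$.

**Theorem 2.1.** *Let $\alpha_n\in[0,1)$ and $0<\inf\lambda_n\le\sup\lambda_n<2$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. Then, for every problem, the sequence (1) satisfies $x_n\to z_0$.*

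We fix such parameters, for instance $\alpha_n=1/(n+1)$ and $\lambda_n=1$.

The operator $A+N_C$ is maximal monotone [19]. Hence (2) has a unique Lipschitz solution $u:[0,\infty)\to C$, and $\|u'\|\le\|Ax\|$ almost everywhere [6, Théorème 3.1]. The next two lemmas are standard; see [7] and [6]. We include short proofs.

**Lemma 2.2.** *For each $z\in F$, $\|u(t)-z\|$ is nonincreasing. Moreover, $u(t)\rightharpoonup u_\infty$ for some $u_\infty\in F$.*

**Proof.** From (2), we have
$$\frac12\frac{d}{dt}\|u-z\|^2\le-\langle Au,u-z\rangle\le-\|Au-Az\|^2-\langle Az,u-z\rangle\le0 .$$
Thus $\|Au-Az\|^2$ and $\langle Az,u-z\rangle$ are nonnegative, integrable and Lipschitz in $t$. So they tend to $0$. Suppose $t_n\to\infty$ and $u(t_n)\rightharpoonup y$. Then $y\in C$ and $\langle Az,y-z\rangle=0$. Also,
$$\|Au(t_n)-Ay\|^2\le\langle Au(t_n)-Ay,u(t_n)-y\rangle\to0,$$
so $Ay=Az$. Hence $\langle Ay,v-y\rangle=\langle Az,v-z\rangle\ge0$ for $v\in C$, that is, $y\in F$. Opial's lemma [18] completes the proof. □

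**Lemma 2.3.** *Put $p_n=(P_C(I-n^{-2}A))^{n^3}x$. Then $\|p_n-u(n)\|^2\le5\|Ax\|^2/n$.*

**Proof.** Put $h=n^{-2}$, $M=\|Ax\|$ and $v_i=(P_C(I-hA))^ix$. By nonexpansiveness, $\|v_{i+1}-v_i\|\le hM$. Let $v$ be the piecewise linear function with $v(ih)=v_i$. On $(ih,(i+1)h)$, we have $-v'-Av_i\in N_Cv_{i+1}$. Monotonicity of $N_C$ gives
$$\langle u'-v',u-v_{i+1}\rangle\le-\langle Au-Av_i,u-v_{i+1}\rangle\le-\|Au-Av_i\|^2+hM\|Au-Av_i\|\le\frac{h^2M^2}4 .$$
Since $\|u'-v'\|\le2M$ and $\|v-v_{i+1}\|\le hM$, we obtain $\frac d{dt}\|u-v\|^2\le5hM^2$. Integrate over $[0,n]$. □

In particular,
$$p_n\rightharpoonup u_\infty,\qquad\text{and}\qquad L=\lim_{n\to\infty}\|p_n-x_n\|=\lim_{n\to\infty}\|p_n-z_0\|\ \text{ exists and is at most }d.\tag{4}$$
The same holds with $u(n)$ in place of $p_n$.

A *method with $k$ outputs* first draws a seed $\omega$ from a probability space $(\Omega,\mathbb P)$. At step $n$, it chooses a query point $q_n\in C$, receives the answer $Aq_n$, and returns points $y_{n,1},\dots,y_{n,k}\in H$. For a problem given by $f\in\mathcal F$, the answer also includes $f(q_n)$. Queries and outputs are measurable functions of $\omega$ and the answers received so far. These functions may depend on $x$ and $C$ and are otherwise arbitrary. The method is *deterministic* if $\Omega$ is a single point. We put
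$$Y_n=\{y_{n,1},\dots,y_{n,k}\},\qquad \operatorname{err}=\limsup_{n\to\infty}\operatorname{dist}(u_\infty,Y_n),$$
and write $Y_n(f)$ to show the dependence on $f$.

A procedure that needs finitely many evaluations between two outputs is also a method, since it can repeat its latest output in the meantime. Thus $x_n$ and $p_n$ are available to a deterministic method.

## 3. Approximation Theorem

In this section, we combine $\{x_n\}$ with the trajectory. Fix an orthonormal basis of $H$, and let $v_j$ denote the coordinates of $v\in H$. For $b\ge0$, define the truncation $\tau(v,b)\in H$ by
$$\tau(v,b)_j=\operatorname{sgn}(v_j)\min\Big\{|v_j|,\Big(b-\sum_{i<j}v_i^2\Big)_+^{1/2}\Big\}.$$
By induction, $\sum_{j\le m}\tau(v,b)_j^2=\min\{b,\sum_{j\le m}v_j^2\}$. Hence
$$\|\tau(v,b)\|^2=\min\{b,\|v\|^2\},\qquad\langle v,\tau(v,b)\rangle\ge\|\tau(v,b)\|^2,\tag{5}$$
and $\tau(v,b)=v$ when $b\ge\|v\|^2$.

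**Lemma 3.1.** *Suppose that $h_n\rightharpoonup h$ and $\|h_n\|\to L$. Let $0\le\theta\le\theta'\le1$ satisfy $\theta L^2\le\|h\|^2\le\theta'L^2$. Then*
$$\lim_{n\to\infty}\big\|\tau(h_n,\theta\|h_n\|^2)+\tau(h_n,\theta'\|h_n\|^2)-2h\big\|^2\le(\theta'-\theta)L^2,$$
*with equality if $\theta=0$.*

**Proof.** The coordinate $\tau(v,b)_j$ is continuous in $(v_1,\dots,v_j,b)$. So the first truncation converges weakly to $\bar h=\tau(h,\theta L^2)$. By (5), its squared norm tends to $\theta L^2=\|\bar h\|^2$, and hence the convergence is strong. The second truncation converges weakly to $\tau(h,\theta'L^2)=h$, and its squared norm tends to $\theta'L^2$. Therefore, the limit in question equals
$$\|\bar h-h\|^2+\theta'L^2-\|h\|^2 .$$
By (5), $\|\bar h-h\|^2\le\|h\|^2-\theta L^2$, with equality if $\theta=0$. □

**Theorem 3.2.** *Let $N\in\mathbf N$. Put $h_n=p_n-x_n$ and*
$$y_{n,i}=x_n+\frac12\tau\Big(h_n,\frac{i-1}N\|h_n\|^2\Big)+\frac12\tau\Big(h_n,\frac iN\|h_n\|^2\Big),\qquad i=1,\dots,N.$$
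*Then, for every problem, there is an index $i$ such that*
$$\lim_{n\to\infty}\|y_{n,i}-u_\infty\|\le\frac d{2\sqrt N}.$$
*Moreover, (3) holds.*

**Proof.** By Theorem 2.1 and (4), we have $h_n\rightharpoonup h=u_\infty-z_0$ and $\|h_n\|\to L\le d$. Since $\|h\|\le L$, we can choose $i$ with $(i-1)L^2/N\le\|h\|^2\le iL^2/N$. As $x_n\to z_0$, Lemma 3.1 gives
$$4\lim_{n\to\infty}\|y_{n,i}-u_\infty\|^2\le L^2/N.$$
For $N=1$, equality holds and $y_{n,1}=(p_n+x_n)/2$. Together with Lemma 2.3, this gives (3). □

## 4. Lower Bound Theorem

In this section, we show that Theorem 3.2 cannot be improved. We construct a functional on a sum of independent blocks. In each block, the limit of the trajectory can be moved along a weakly null path by changes which do not affect earlier answers. After finitely many changes the limit has almost full norm, while after infinitely many it is zero.

The path and its cones follow the ideas of Genel and Lindenstrauss [8] and Hundal [12]. Choosing the functional in response to the method goes back to Nemirovsky and Yudin [16], and smoothing by infimal convolution is used for this purpose in [10]. In Lemma 4.5, we borrow from priority arguments in computability theory [20] the device of selecting the least outcome that occurs infinitely often.

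Fix $\varepsilon\in(0,1)$. Let $e_1,e_2,\dots$ be the unit vectors of $\ell^2$. Divide the quarter circle from $e_m$ to $e_{m+1}$ into $N_m$ equal arcs, where $\sum_m\pi^2/(4N_m)\le\varepsilon/8$. List all division points in order as $w_0=e_1,w_1,w_2,\dots$. Then $\delta_j=\|w_{j+1}-w_j\|>0$ satisfies
$$\sum_{j=0}^\infty\delta_j^2\le\varepsilon/8.\tag{6}$$
Let $Q_j$ be the closed convex cone generated by $\{w_i:i\ge j\}$. These cones decrease, and their elements have nonnegative coordinates. Each fixed coordinate vanishes on $Q_j$ for all large $j$. In particular, $\bigcap_jQ_j=\{0\}$. We also have
$$\operatorname{dist}(v,Q_{j+1})\le\delta_j\|v\|\qquad(v\in Q_j).\tag{7}$$
Indeed, if $v=\sum_{i\ge j}\mu_iw_i$ is a finite sum with $\mu_i\ge0$, then $\mu_j\le\langle v,w_j\rangle\le\|v\|$, and we may replace $w_j$ by $w_{j+1}$. The general case follows by continuity.

Let $E=\ell^2\oplus\mathbf R$. By a *gauge* we mean a sublinear function $g$ on $E$ with $0\le g\le\|\cdot\|$. For a gauge $g$, put
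$$\psi_g(y)=\min_{p\in E}\Big\{\frac12g(p)^2+\frac12\|y-p\|^2\Big\},\tag{8}$$
and let $J_gy$ be the minimizing point. By [15], $\psi_g$ is convex and differentiable, $\nabla\psi_g=I-J_g$, and both $J_g$ and $I-J_g$ are nonexpansive. Moreover, $J_g$ is positively homogeneous, $0\le\psi_g\le\frac12\|\cdot\|^2$, and the minimizers of $\psi_g$ are the zeros of $g$.

Let $\eta>0$. Two gauges $g,g'$ are *$\eta$-close* if
$$\max\{g,\eta\|\cdot\|\}=\max\{g',\eta\|\cdot\|\}.$$
A point $y$ is *$\eta$-stable* for $g$ if $y=0$ or $g(J_gy)>\eta\|J_gy\|$.

**Lemma 4.1.** *Let $g,g'$ be gauges and $y\in E$.*

(i) *If $g(y)>0$, then $y$ is $\eta$-stable for $g$ for all sufficiently small $\eta$.*

(ii) *If $g,g'$ are $\eta$-close and $y$ is $\eta$-stable for $g$, then $\psi_g(y)=\psi_{g'}(y)$ and $\nabla\psi_g(y)=\nabla\psi_{g'}(y)$.*

(iii) *If $g,g'$ are $\eta$-close, then $|\psi_g(y)-\psi_{g'}(y)|\le\frac12\eta^2\|y\|^2$ and $\|\nabla\psi_g(y)-\nabla\psi_{g'}(y)\|\le\eta\|y\|$.*

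**Proof.** Put $p=J_gy$ and $p'=J_{g'}y$.

(i) Suppose $g(p)=0$. Then $0\le g^2\le\|\cdot-p\|^2$, so $g^2$ has derivative zero at $p$. Minimality in (8) gives $p=y$, contrary to $g(y)>0$. Hence $g(p)>0$.

(ii) The case $y=0$ is clear. Otherwise, $g>\eta\|\cdot\|$ near $p$, and so $g'=g$ near $p$. Thus $p$ is a local, and hence global, minimizer of the convex problem (8) for $g'$, with the same value.

(iii) Wherever $g\ne g'$, both are at most $\eta\|\cdot\|$. Hence $|g^2-g'^2|\le\eta^2\|\cdot\|^2$. Since $\|p\|,\|p'\|\le\|y\|$, the first estimate follows. Adding the strong convexity inequalities for the two problems (8), we obtain
$$\|p-p'\|^2\le\tfrac12(g^2-g'^2)(p')+\tfrac12(g'^2-g^2)(p)\le\eta^2\|y\|^2.\qquad\square$$

Let $u_g$ solve $u'=-\nabla\psi_g(u)$ with $u(0)=\xi=(w_0,0)$. We use three properties of this trajectory.

(T1) $\|u_g(t)\|\le1$, and $u_g(t)$ converges weakly to a zero of $g$.

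(T2) If $g(w)=0$, then $\langle u_g(t),w\rangle$ is nondecreasing.

(T3) If $g,g'$ are $\eta$-close, then $\|u_g(t)-u_{g'}(t)\|\le\eta t$.

Property (T1) follows from Lemma 2.2. For (T2), note that $\langle\nabla\psi_g(y),y-\mu w\rangle\ge0$ for every $\mu>0$, so that $\langle\nabla\psi_g(y),w\rangle\le0$. For (T3), monotonicity, (T1) and Lemma 4.1(iii) give $\frac12\frac d{dt}\|u_g-u_{g'}\|^2\le\eta\|u_g-u_{g'}\|$.

We now define the gauges that we need. They contain a parameter $s$, which will prevent the method from querying a nonzero minimizer. Put $\ell(v)=\sum_m2^{-m}v_m$ for $v\in\ell^2$. Then $|\ell(v)|\le\|v\|$, and $\ell>0$ on $Q_0\setminus\{0\}$. Let $\kappa_1,\kappa_2,\dots$ enumerate the rationals in $[0,1]$, and let $\Sigma$ be the set of irrationals in $(0,\varepsilon/2)$.

A *string* is a finite or infinite sequence $c=(c_0,c_1,\dots)$ in $(0,1]$ with $c_0=1$. For $s\in\Sigma$ and a string $c$, define
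$$g_{s,c}(v,\sigma)=\max\Big\{\sup_jc_j\operatorname{dist}(v,Q_j),\ \sup_{m\ge1}2^{-m}\operatorname{sgn}(\kappa_m-s)\big(\sigma-\kappa_m\ell(v)\big)\Big\}.$$
The terms are sublinear and bounded by $c_j\|\cdot\|$ and $2^{1-m}\|\cdot\|$, respectively. Hence $g_{s,c}$ is a gauge, and the following hold.

(G1) If $c'$ is obtained from a finite string $c$ by appending entries that are at most $\eta$, then $g_{s,c}$ and $g_{s,c'}$ are $\eta$-close.

(G2) Given $s$ and $\eta$, the gauges $g_{s,c}$ and $g_{s',c}$ are $\eta$-close for all $s'\in\Sigma$ sufficiently near $s$.

Here (G2) holds because any finite number of the signs are constant near the irrational number $s$.

For $v\in Q_0$, all terms of the second supremum are nonpositive exactly when $\sigma=s\ell(v)$. So, if $c=(c_0,\dots,c_j)$, the zero set of $g_{s,c}$ is the closed convex cone
$$K_j(s)=\{(v,s\ell(v)):v\in Q_j\}.$$
If $c$ is infinite, the zero set is $\{0\}$. Let $z(s,c)$ be the weak limit of $u_g$ for $g=g_{s,c}$. Then $z(s,c)=0$ for every infinite string. For finite strings, we have the following.

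**Lemma 4.2.** *Let $s\in\Sigma$. Then $\|z(s,(1))\|\ge1-\varepsilon/2$. If $c=(c_0,\dots,c_j)$ and $c'=(c_0,\dots,c_j,\eta)$, then*
$$\|z(s,c')\|\ge\|z(s,c)\|-4\delta_j^2$$
*for all sufficiently small $\eta>0$.*

**Proof.** Apply (T2) to the unit vector $w$ in the direction of $(w_0,s\ell(w_0))$. We get
$$\|z(s,(1))\|\ge\langle\xi,w\rangle\ge(1+s^2)^{-1/2}\ge1-\varepsilon/2.$$

Next, put $z=z(s,c)\in K_j(s)$, and let $\bar z$ be its projection onto the cone $K_{j+1}(s)$. By (7), $\|z-\bar z\|\le\sqrt2\,\delta_j\|z\|$. Hence
$$\|\bar z\|^2=\|z\|^2-\|z-\bar z\|^2\ge(1-2\delta_j^2)\|z\|^2 .$$
Put $w=\bar z/\|\bar z\|$, or $w=0$ if $\bar z=0$. Since $\|z\|\le1$, we have $\langle z,w\rangle=\|\bar z\|\ge\|z\|-2\delta_j^2$. Write $g=g_{s,c}$ and $g'=g_{s,c'}$. By weak convergence, there is $t$ with $\langle u_g(t),w\rangle\ge\|z\|-3\delta_j^2$. Suppose $\eta t\le\delta_j^2$. As $g'(w)=0$, properties (T2), (G1) and (T3) give
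$$\|z(s,c')\|\ge\langle z(s,c'),w\rangle\ge\langle u_{g'}(t),w\rangle\ge\|z\|-4\delta_j^2.\qquad\square$$

Now let $a_i\ge0$ satisfy $\sum_{i=1}^\infty a_i^2=1$. Our statements are invariant under surjective affine isometries. So we may assume that $H$ is the Hilbert sum $E\oplus E\oplus\cdots$ and that $x=(a_i\xi)_{i\ge1}$. We write $y^i$ for the $i$-th block of $y\in H$. For $\mathbf s=(s_i)\in\Sigma^{\mathbf N}$ and a sequence of strings $\mathbf c=(c^i)$, put
$$f_{\mathbf s,\mathbf c}(y)=\sum_{i=1}^\infty\psi_{g_i}(y^i),\qquad g_i=g_{s_i,c^i}.$$
This functional is convex and has the 1-Lipschitz gradient $(\nabla\psi_{g_i}(y^i))_i$. It is minimized at $0$. Hence $f_{\mathbf s,\mathbf c}\in\mathcal F$ and $d\le1$. Its trajectory evolves separately in each block, so homogeneity gives
$$u_\infty(f_{\mathbf s,\mathbf c})=\big(a_iz(s_i,c^i)\big)_{i\ge1}.\tag{9}$$

We call $\mathbf c$ *elementary* if all its strings are finite with rational entries and all but finitely many equal $(1)$. There are countably many elementary $\mathbf c$. We call $q\in H$ *regular* for $\mathbf s$ if $q^i\notin K_0(s_i)\setminus\{0\}$ for every $i$. In that case, by Lemma 4.1(i), each $q^i$ is $\eta$-stable for $g_i$ for all sufficiently small $\eta$, depending on $i$.

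**Lemma 4.3.** *For every method, there is $\mathbf s$ such that, for every elementary $\mathbf c$, almost surely all queries made on $f_{\mathbf s,\mathbf c}$ are regular for $\mathbf s$.*

**Proof.** Give $\Sigma^{\mathbf N}$ the product of the normalized Lebesgue measures, and fix an elementary $\mathbf c$. By (G2) and Lemma 4.1(iii), the value and gradient in block $i$ are jointly continuous in $(s_i,y^i)$. Hence the queries are jointly measurable in $(\omega,\mathbf s)$. Let $B_{n,i}$ be the measurable set of those $(\omega,\mathbf s)$ for which $q_1,\dots,q_{n-1}$ are regular and $q_n^i\in K_0(s_i)\setminus\{0\}$.

Fix $\omega$ and all $s_l$ with $l\ne i$, and let $s_i$ belong to the resulting section of $B_{n,i}$. For some $\eta>0$, the points $q_1^i,\dots,q_{n-1}^i$ are all $\eta$-stable for $g_i$. By (G2) and Lemma 4.1(ii), replacing $s_i$ by a sufficiently near $s_i'$ changes none of the first $n-1$ answers. So it does not change $q_n$. But a nonzero point $(v,\sigma)$ belongs to $K_0(s)$ for at most one $s$, namely $s=\sigma/\ell(v)$. Thus $s_i$ is an isolated point of the section.

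Every such section is therefore countable, and $B_{n,i}$ is null by Fubini's theorem. The union of these sets over $n$, $i$ and elementary $\mathbf c$ is also null. By Fubini's theorem again, almost every $\mathbf s$ has the required property. □

A *rule* assigns a finite set $I(n,f)\subset\mathbf N$ to each $n\in\mathbf N$ and $f\in\mathcal F$. It specifies the blocks to be changed at step $n$.

**Lemma 4.4.** *For every method and every rule, there are $f,f_1,f_2,\ldots\in\mathcal F$, each with $d\le1$, such that the following hold with $I_n=I(n,f_n)$ and $\zeta_n=u_\infty(f_n)$.*

(i) *$(1-\varepsilon)a_i\le\|\zeta_n^i\|\le a_i$ for all $n$ and $i$.*

(ii) *If $i\in I_n$ for only finitely many $n$, then $u_\infty(f)^i=\zeta_n^i$ for all large $n$.*

(iii) *If $i\in I_n$ for infinitely many $n$, then $u_\infty(f)^i=0$ and $\zeta_n^i\rightharpoonup0$.*

(iv) *$\mathbb P(Y_n(f)\ne Y_n(f_n))\le2^{-n}$ for all $n$.*

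**Proof.** Take $\mathbf s$ from Lemma 4.3. We define $f_n=f_{\mathbf s,\mathbf c(n)}$ with $\mathbf c(n)$ elementary. Let all strings of $\mathbf c(1)$ equal $(1)$, and put $\eta_{0,i}=1$.

Suppose that $f_n$ is defined. The first $n$ queries made on $f_n$ are almost surely regular. So, for each $i$, there is $\eta_{n,i}\in(0,\eta_{n-1,i}]$ such that, with probability at least $1-2^{-n-i}$, their $i$-th blocks are all $\eta_{n,i}$-stable for the $i$-th gauge of $f_n$. For each $i\in I_n$, append to the $i$-th string one positive rational that is at most $\eta_{n,i}$ and small enough for Lemma 4.2. Leave the other strings unchanged. This defines $\mathbf c(n+1)$.

Let $\mathbf c$ consist of the finite or infinite strings obtained in the end, and put $f=f_{\mathbf s,\mathbf c}$. Property (i) follows from Lemma 4.2, (6), (T1) and (9). Property (ii) follows from (9). In case (iii), the final $i$-th string is infinite, so $u_\infty(f)^i=0$. Moreover, $\zeta_n^i$ is bounded and belongs to $K_{j_n}(s_i)$ with $j_n\to\infty$. Since each coordinate vanishes on $Q_j$ for large $j$, we have $\zeta_n^i\rightharpoonup0$.

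It remains to prove (iv). Every entry appended to the $i$-th string at step $n$ or later is at most $\eta_{n,i}$. By (G1), the $i$-th gauges of $f$ and $f_n$ are $\eta_{n,i}$-close. By Lemma 4.1(ii), outside an event of probability at most $\sum_i2^{-n-i}=2^{-n}$, the functionals $f$ and $f_n$ give the same answers to the first $n$ queries made on $f_n$. By induction, the two runs then agree through step $n$. □

**Lemma 4.5.** *Let $G_1,G_2,\dots$ be a finite or infinite sequence of disjoint nonempty finite subsets of $\mathbf N$. Suppose that $a_i=\beta_l>0$ for $i\in G_l$. For every method with $k$ outputs, there is $f\in\mathcal F$ with $d\le1$ such that, for every $l$,*
$$\mathbb P\Big(\operatorname{err}<\frac{(1-\varepsilon)\beta_l}2\Big)\le\frac k{|G_l|+1}.$$

**Proof.** We define a rule with $I(n,\tilde f)\subset\bigcup_{l\le n}G_l$, separately on each $G_l$. Fix $l$, write $G_l=\{i_1,\dots,i_m\}$, and put $R=(1-\varepsilon)\beta_l/2$. For $0\le j\le m$, let $\Pi_j$ be the orthogonal projection onto the blocks $i_1,\dots,i_j$, with $\Pi_0=0$. For $n\ge l$ and $\tilde f\in\mathcal F$, take the least $j$ that minimizes the probability of the event
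$$\operatorname{dist}\big(\Pi_ju_\infty(\tilde f),\ \Pi_mY_n(\tilde f)\big)<R,\tag{10}$$
and put $I(n,\tilde f)\cap G_l=\{i_{j+1},\dots,i_m\}$.

Apply Lemma 4.4 to this rule. For our fixed $l$, let $j_n$ be the index chosen for $(n,f_n)$. By (i), the $m+1$ points $\Pi_0\zeta_n,\dots,\Pi_m\zeta_n$ are at distance at least $2R$ from one another. So the open balls of radius $R$ about them are disjoint, and $\Pi_mY_n(f_n)$ meets at most $k$ of them. Hence the event (10), with $\tilde f=f_n$ and $j=j_n$, has probability at most $k/(m+1)$.

Put $j^*=\liminf_nj_n$. The blocks $i_1,\dots,i_{j^*}$ belong to only finitely many $I_n$, while $i_{j^*+1},\dots,i_m$ belong to infinitely many. By (ii) and (iii),
$$\Pi_mu_\infty(f)=\Pi_{j^*}\zeta_n$$
for all large $n$. We have $j_n=j^*$ for infinitely many $n$. Since $\Pi_m$ is nonexpansive, (iv) gives, for all large such $n$,
$$\mathbb P\big(\operatorname{dist}(u_\infty(f),Y_n(f))<R\big)\le\frac k{m+1}+2^{-n}.$$
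If $\operatorname{err}<R$, then the event on the left occurs for all large $n$. The assertion follows from Fatou's lemma. □

We are now ready for the main theorem.

**Theorem 4.6.** *Let $H$ be a separable infinite-dimensional real Hilbert space. Let $k\in\mathbf N$, $r>0$ and $N=\lceil1/(4r^2)\rceil$.*

(i) *There is a method with $k$ outputs such that, for every problem,*
$$\mathbb P(\operatorname{err}\le rd)\ge\min\{1,k/N\}.$$
*If $k\ge N$, it can be taken deterministic.*

(ii) *For every method with $k$ outputs, there is $f\in\mathcal F$ such that*
$$\mathbb P(\operatorname{err}\le rd)\le k/N.$$

*In particular, a method with $k$ outputs can guarantee $\operatorname{err}\le rd$ almost surely for every problem if and only if $r\ge1/(2\sqrt k)$.*

**Proof.** (i) We have $1/(2\sqrt N)\le r$. Use the $N$ sequences of Theorem 3.2. If $k\ge N$, return all of them, with repetitions. Otherwise, choose $k$ of them uniformly at random at the start.

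(ii) We may assume that $m=N-1\ge1$. Since $m<1/(4r^2)$, there is $\varepsilon\in(0,1)$ with $r<(1-\varepsilon)/(2\sqrt m)$. Apply Lemma 4.5 with the single set $G_1=\{1,\dots,m\}$, with $a_i=1/\sqrt m$ on $G_1$ and $a_i=0$ elsewhere. As $d\le1$, we obtain the desired bound. □

## 5. Applications

In this section, we draw consequences for strong convergence. We first show that one functional can defeat a given method with probability one.

**Theorem 5.1.** *For every method with $k$ outputs, there is $f\in\mathcal F$ such that $\operatorname{err}>0$ almost surely. In particular, almost surely none of its output sequences converges strongly to $u_\infty(f)$.*

**Proof.** Partition $\mathbf N$ into sets $G_l$ with $|G_l|=l$, and put $a_i^2=2^{-l}/l$ for $i\in G_l$. Lemma 4.5 gives one functional $f$ with $\mathbb P(\operatorname{err}=0)\le k/(l+1)$ for every $l$. □

**Corollary 5.2.** *For every countable family of deterministic methods with one output, there is $f\in\mathcal F$ for which none of them converges strongly to $u_\infty(f)$.*

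**Proof.** Apply Theorem 5.1 to a randomized method that selects each member of the family with positive probability. □

**Remark.** By [2], $P_Fu(t)\to u_\infty$. By Theorem 2.1, $P_Fu(t)$ is the strong limit of (1) started at $u(t)$, and $u(n)$ may be replaced by $p_n$. So two successive strong limits always recover $u_\infty$ from evaluations of $A$. Theorem 5.1 shows that one does not suffice. This way of counting limits is that of Hansen [11].

Next, we return to methods which, like (1), always converge strongly. The *asymptotic radius* of a sequence is
$$\operatorname{rad}\{y_n\}=\inf_{v\in H}\limsup_{n\to\infty}\|y_n-v\|.$$
It vanishes exactly when $\{y_n\}$ converges strongly. The following theorem shows that any gain over (1) in the worst-case error costs at least as much in the worst-case asymptotic radius.

**Theorem 5.3.** (i) *Let $0\le\rho\le1/2$ and $y_n=(1-\rho)x_n+\rho p_n$. Then, for every problem,*
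$$\operatorname{rad}\{y_n\}\le\rho d\qquad\text{and}\qquad\lim_{n\to\infty}\|y_n-u_\infty\|\le(1-\rho)d .$$

(ii) *Let $r,\rho\ge0$ satisfy $r+\rho<1$. Suppose that, for every $f\in\mathcal F$, almost surely each of the $k$ output sequences of a method has asymptotic radius at most $\rho d$. Then, for every $\gamma>0$, there is $f\in\mathcal F$ with $\mathbb P(\operatorname{err}\le rd)\le\gamma$.*

**Proof.** (i) By (4), $\|y_n-z_0\|\to\rho L\le\rho d$. Put $h=u_\infty-z_0$. Then $p_n-u_\infty\rightharpoonup0$ and $\|p_n-u_\infty\|^2\to L^2-\|h\|^2$. Hence
$$\|y_n-u_\infty\|^2\to(1-\rho)^2\|h\|^2+\rho^2(L^2-\|h\|^2)\le(1-\rho)^2d^2 .$$

(ii) Choose $\varepsilon>0$ with $r+\rho+3\varepsilon<1$. Put $a_1=1$ and $a_i=0$ for $i>1$. Apply Lemma 4.4 to the rule that takes $I(n,\tilde f)=\{1\}$ if
$$\mathbb P\big(\operatorname{dist}(u_\infty(\tilde f),Y_n(\tilde f))<r+\varepsilon\big)>\gamma,$$
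and $I(n,\tilde f)=\emptyset$ otherwise.

Assume that $I_n=\{1\}$ for infinitely many $n$. Then $\zeta_n\rightharpoonup0$ and $\|\zeta_n\|\ge1-\varepsilon$. So $\liminf_n\|\zeta_n-v\|\ge1-\varepsilon$ for every $v\in H$. Almost surely, each output sequence for $f$ eventually stays within $\rho+\varepsilon$ of some point. Hence, almost surely,
$$\liminf_{n\to\infty}\operatorname{dist}(\zeta_n,Y_n(f))\ge1-\rho-2\varepsilon>r+\varepsilon .$$
By Lemma 4.4(iv), $\mathbb P(\operatorname{dist}(\zeta_n,Y_n(f_n))<r+\varepsilon)\to0$. This contradicts the assumption.

Thus, for all large $n$, we have $I_n=\emptyset$ and $\zeta_n=u_\infty(f)$. For these $n$,
$$\mathbb P\big(\operatorname{dist}(u_\infty(f),Y_n(f))<r+\varepsilon\big)\le\gamma+2^{-n}.$$
Since $d\le1$, Fatou's lemma completes the proof. □

Taking $\rho=0$, we obtain an optimality property of the theorem of Iiduka and Takahashi.

**Corollary 5.4.** *The strong limit of (1) is always within $d$ of $u_\infty$. If a deterministic method with one output converges strongly for every $f\in\mathcal F$, then, for each $r\in[0,1)$, there is $f\in\mathcal F$ for which its limit is farther than $rd$ from $u_\infty(f)$.*

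Finally, we consider (1) with the anchor removed:
$$v_1=x,\qquad v_{n+1}=P_C(v_n-\lambda_nAv_n),$$
where $\{\lambda_n\}$ is a prescribed sequence with $0<\inf\lambda_n\le\sup\lambda_n<2$. For each $z\in F$, $\|v_n-z\|$ is nonincreasing. It is known that $\{v_n\}$ converges weakly to a point $v_\infty\in F$; see [14]. For $f\in\mathcal F$, this is the gradient method.

**Theorem 5.5.** *Theorems 3.2, 4.6, 5.1 and 5.3 and their corollaries remain true when $u_\infty$ is replaced by $v_\infty$, and both $u(n)$ and $p_n$ are replaced by $v_n$.*

**Proof.** The upper bounds use only Theorem 2.1 and (4), and (4) holds for $\{v_n\}$. The lower bounds use the trajectory only through (T1), (T2), (T3) and (9). Property (T1) follows from the facts just recalled. Property (T2) follows from $\langle\nabla\psi_g(y),w\rangle\le0$. Since $I-\lambda_n\nabla\psi_g$ is nonexpansive, Lemma 4.1(iii) gives (T3) at step $n$ with $t=\lambda_1+\dots+\lambda_{n-1}$. The iteration acts separately on the blocks and is positively homogeneous, so (9) also holds. □

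**Note.** If $\dim H<\infty$, or if $F$ has an interior point, then the trajectory converges strongly; see [6] for the latter case. Then $p_n\to u_\infty$ by Lemma 2.3. Thus the lower bounds above require an infinite-dimensional space and a class of problems that admits solution sets with empty interior.
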